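# Near Ties Determine Relative Memory Value for Smooth Queries and Readers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that retrieves memories by similarity cannot read their value off its log, because the query sets both the retrieved memories and the difficulty of the task. Current remedies change retrieval, which can cost accuracy. We give conditions under which no change is needed. We assume separated unit embeddings, queries that contain Gaussian noise and satisfy an isoperimetric inequality, and an expected outcome that is Lipschitz in the query.

Suppose that sets tying for retrieval differ in outcome by a value function with $p$ parameters and interactions of order $d$. Then $T$ episodes of deterministic top-$k$ retrieval determine the values of the retrieved sets, up to one constant, with mean error $(p/T)^{1/3}$. When value, difficulty and a known relevance effect add, and retrieval frequencies are balanced, we find the whole trade-off between valuation and accuracy. Error $\varepsilon$ costs $p^2/(T\varepsilon^4)$ lost answers for $T$ between $p/\varepsilon^2$ and $p/\varepsilon^3$, and none for larger $T$. Randomizing only near ties attains this price, and no adaptive rule pays less. With no model of value, the unchanged log still gives the derivatives of accuracy in all $n$ memory priorities, with total error $(n/T)^{1/3}$.

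The bounds hold up to factors polynomial in $k^d$, $\log(nT)$ and the constants of the assumptions. They have no further dependence on the embedding dimension.

## 1 Introduction

An agent would like to learn what its memories are worth from the episodes it has already served. Behnam (2026) showed that retrieval and co-retrieval counts decide which values a log determines in a linear model. He also showed that a fixed retrieval size always hides a common shift of the values. That work leaves two problems open. Its estimates are associational unless retrieval is exogenous, and retrieval by similarity need not be. Its remedy can also lower accuracy, and it ends by asking for a query-time gate that finds the questions on which exploration is free.

The first problem already appears with two memories. Suppose memory 1 is retrieved when a scalar query $q$ is positive and memory 2 otherwise, and larger $q$ means an easier question. Least squares then credits memory 1 even if the two are equally useful. Difficulty varies continuously, however, and retrieval does not. A *jump* in the success rate at $q=0$ must come from the memories. This is the classical regression discontinuity argument.

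Three obstacles separate that argument from a method for a store. First, the boundary between retrieved sets has up to order $n^{k+1}$ pieces, and most receive no data. Second, the pieces meet in corners and bound thin cells, in high dimension and under an unknown query law. Third, each jump compares two neighbouring sets, and errors may accumulate between distant ones. We pool all pieces in one regression, control the corners with a second-order Gaussian identity, and use isoperimetry to pass from local comparisons to global values.

Under the smoothness assumptions of Section 2, we obtain three results.

1. If tied sets differ by a value function with $p$ parameters, the unchanged log determines relative values at rate $(p/T)^{1/3}$ (Section 3).
2. For separable readers with a known relevance effect and balanced stores, we find the least accuracy that any retrieval rule must give up for a given error, and a gate that attains it (Section 4). This answers a minimax form of the gate question.
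3. For every Lipschitz reader, the log determines how accuracy responds to each memory's priority (Section 5).

Appendix A discusses earlier work, Appendix B contains the proofs, and Appendix C states the limitations.

## 2 Background and Problem Formulation

**Preliminaries.** A set function is *$d$-additive* if $v(S)=\sum_{B\subseteq S,\,|B|\le d}\theta_B$. At $d=1$, the Shapley value of memory $i$ is $\varphi_i=\theta_{\{i\}}$. Throughout, $1\le d\le k<n$, $n\ge3$ and $T\ge2$.

**Setting.** Memory $i\in[n]$ has a known embedding $x_i\in\mathbb R^D$ and a known priority $o_i\in\mathbb R$. Its score for a query $q$ is $s_i(q)=\langle x_i,q\rangle+o_i$. We write $s_{(1)}\ge\dots\ge s_{(n)}$ for the sorted scores and $S^*(q)$ for the top $k$ memories.

The queries $q_1,\dots,q_T$ are independent and identically distributed. In episode $t$ the agent retrieves a set $S_t$ and observes an outcome $r_t\in[0,1]$. Given the past, the law of $r_t$ depends only on $(q_t,S_t)$, and its mean is $v_{q_t}(S_t)$. We call the family $(v_q)$ the *reader*.

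**Assumption 1 (Store and queries).** For some $\delta,\psi\in(0,1]$:

- (a) $\|x_i\|=1$, and $\|x_i-x_j\|\ge\delta$ for $i\ne j$.
- (b) $q=a+z$, where $z\sim N(0,I_D)$ and $a$ is independent of $z$, with an arbitrary unknown law.
- (c) The density $\mu$ of $q$ satisfies $\int_{\partial A}\mu\ge\psi\min\{\Pr(q\in A),\Pr(q\notin A)\}$ for every finite union $A$ of closed polyhedra.

Part (b) is the model of smoothed analysis, and its unit variance only fixes the scale. Part (c) says that the queries do not fall into isolated clusters. For Gaussian queries with covariance $\Sigma\succeq I$, the Gaussian isoperimetric inequality gives $\psi=(2/(\pi\|\Sigma\|))^{1/2}$ in every dimension.

**Assumption 2 (Smooth reader).** For some $L\ge1$ and every $k$-set $S$, the map $q\mapsto v_q(S)$ is $L$-Lipschitz.

Let $\mathcal V$ be the set of $d$-additive functions on $k$-sets that are bounded by $1$ in absolute value.

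**Assumption 3 (Value at ties).** There is $v\in\mathcal V$ such that $v_q(S)-v_q(S')=v(S)-v(S')$ whenever $S$ and $S'$ are both top-$k$ sets for $q$.

Away from ties, this assumption lets the effect of a memory vary freely with the query. The main example is a *separable* reader,
$$
v_q(S)=v(S)+b(q)+\sum_{i\in S}g(s_i(q)),\qquad |S|=k, \tag{1}
$$
with $v\in\mathcal V$, an unknown *difficulty* $b$ and an $L$-Lipschitz *relevance effect* $g$. Separable readers are always required to satisfy Assumption 2. When $g=0$, the function $v$ is the query-averaged value of Behnam (2026), up to a constant.

**Input and output.** The input is the log $(q_t,S_t,r_t)_{t\le T}$, and the output is an estimate $\hat v$. A constant shift of $v$ cannot be seen, so we measure
$$
\operatorname{err}(\hat v)=\min_{c\in\mathbb R}\ \mathbb E_q\bigl|\hat v(S^*(q))-v(S^*(q))-c\bigr|.
$$
Let $p$ be the dimension of the space of $d$-additive functions, restricted to the sets that top-$k$ retrieves with positive probability. On $k$-sets, the terms of order $d$ span those of lower order, so $p\le\binom nd$.

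**Problem.** A *retrieval rule* chooses $S_t$ from $q_t$, the past and private randomness. Its *price* is the expected number of answers that it loses relative to top-$k$,
$$
\sum_{t\le T}\mathbb E\bigl[v_{q_t}(S^*(q_t))-v_{q_t}(S_t)\bigr].
$$
We ask for the smallest error attainable at each price, including price zero.

We write $X\lesssim Y$ if $X\le CY$ for a factor $C$ bounded by a fixed polynomial in $k$, $1/\delta$, $1/\psi$, $L$ and $\log(nT)$. This factor does not involve $D$.

## 3 What a Confounded Top-$k$ Log Determines

**Walls.** Take a set $B$ of $k-1$ memories and two other memories $i<j$. The *wall* $e=(B,i,j)$ consists of the queries at which $i$ and $j$ tie, the members of $B$ score strictly higher, and all other memories score strictly lower. We consider only nonempty walls. Put
$$
S_e^+=B\cup\{i\},\qquad S_e^-=B\cup\{j\},\qquad \nu_e=\frac{x_i-x_j}{\|x_i-x_j\|},\qquad \nabla_ew=w(S_e^+)-w(S_e^-).
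$$
Two gaps measure how close a query is to a tie of two or of three memories at the cutoff:
$$
\gamma_2=s_{(k)}-s_{(k+1)},\qquad \gamma_3=\min\{s_{(k-1)}-s_{(k+1)},\ s_{(k)}-s_{(k+2)}\}.
$$
Undefined terms are omitted from the minimum.

**Near ties.** Fix a bandwidth $h\in(0,1]$. For $y$ on a wall, let $\ell(y)=\min\{h,\gamma_3(y)/2\}$. A query is a *near tie* at $e$, with *foot* $y$, if
$$
q=y+u\nu_e,\qquad y\in e,\qquad |u|<\ell(y).
$$
Moving from $y$ to $q$ changes each score difference by at most $2|u|<\gamma_3(y)$. Hence $i$ and $j$ still hold ranks $k$ and $k+1$, and $S^*(q)=S_e^{\operatorname{sign}u}$. In particular, $q$ determines $e$, $y$ and $u$.

The definition is symmetric in $u$, so the mirror image of a near tie is again a near tie, with the other set retrieved. Checking the definition takes one extra ranking and no call to the reader.

**Estimation.** In a near-tie episode with $S_t=S_{e_t}^{\sigma_t}$, where $\sigma_t=\pm1$, let $Y_t=\sigma_t(2r_t-1)$. We estimate $v$ by
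$$
\hat v\in\arg\min_{w\in\mathcal V}\sum_{t\ \text{near tie}}\bigl(Y_t-\nabla_{e_t}w\bigr)^2. \tag{2}
$$
This estimator fits neither the difficulty nor the query law.

**Theorem 1 (Top-$k$ determines relative value).** *Let Assumptions 1–3 hold, let $T\ge p$, and let every episode retrieve $S^*(q_t)$. With $h=(p/T)^{1/3}$,*
$$
\mathbb E\operatorname{err}(\hat v)\lesssim(p/T)^{1/3}.
$$

The proof shows that the side on which a near tie falls is almost a fair coin. About $Th$ episodes therefore act as randomized comparisons, each with bias about $h$. The regression has error $\sqrt{p/(Th)}+h$ across walls, and isoperimetry carries this bound to the values.

**Single memories.** Let $f_i=\Pr(i\in S^*)$ and $f(U)=\sum_{i\in U}f_i$. Let $\kappa$ be the largest number such that
$$
\operatorname{Var}|S^*\cap U|\ge\kappa\min\{f(U),\,k-f(U)\}\quad\text{for all }U\subseteq[n].
$$
It depends only on the retrieval and co-retrieval probabilities, which are the population form of Behnam's two counts. If all $k$-sets are equally likely and $k\le n/2$, then $\kappa\ge1/4$.

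**Corollary 1 (Shapley values up to a shift).** *In Theorem 1, let $d=1$ and $\kappa>0$, and write $\hat v(S)=\sum_{i\in S}\hat\varphi_i$. Then*
$$
\mathbb E\min_c\sum_i\frac{f_i}{k}\,|\hat\varphi_i-\varphi_i-c|\lesssim\kappa^{-1}(n/T)^{1/3}.
$$

The remaining shift $c$ is the one that a fixed retrieval size hides even without confounding.

## 4 The Price of Memory Value

**The gate.** The *tie gate* retrieves $S^*(q_t)$ unless $q_t$ is a near tie. At a near tie it chooses between $S_{e_t}^+$ and $S_{e_t}^-$ by a fair coin. It uses no labels and no past outcomes. We again estimate $v$ by (2). If $g$ is known, we first subtract $g(s_i(q_t))-g(s_j(q_t))$ from $Y_t$, where $e_t=(B,i,j)$.

**Theorem 2 (The tie gate).** *Let Assumptions 1 and 2 hold, and let $1/T\le h\le1$. The price of the tie gate is $\lesssim Th^2$. If the reader is separable, then*
$$
\mathbb E\operatorname{err}(\hat v)\lesssim\sqrt{\frac p{Th}}+h^2,
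$$
*and the term $h^2$ is absent when $g$ is known.*

The gate acts on about $Th$ episodes but loses only about $Th^2$ answers. A single swap may be costly, but the reverse swap on the other side of the wall recovers almost all of the loss.

**No rule pays less.** The next bound holds for each store and query law separately. It covers rules that know the query law, adapt to past outcomes and retrieve sets of any size.

**Theorem 3 (Lower bound at every price).** *Fix a store and a query law satisfying Assumption 1. Suppose that $\Pr(B\subseteq S^*)\le1/m$ for every $d$-set $B$, where $2\le m\le T$. Then there is a relevance effect $g$ with the following property. Take any estimator, and any retrieval rule whose price is at most $P\ge0$ on every separable reader with this $g$. For some such reader, with binary outcomes,*
$$
\mathbb E\operatorname{err}(\hat v)\gtrsim\binom kd^{-1}\sqrt{\frac m{Th}},\qquad h=\min\Bigl\{1,\ \max\bigl\{(m/T)^{1/3},(P/T)^{1/2}\bigr\}\Bigr\}.
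$$

For $\Gamma\ge1$, call the store *$\Gamma$-balanced* if $\Pr(B\subseteq S^*)\le\Gamma/p\le1/2$ for every $d$-set $B$. At $d=1$ this excludes memories that are retrieved far more often than average.

**Corollary 2 (The trade-off).** *Let Assumption 1 hold, let the store be $\Gamma$-balanced, and let $T\ge p$. Over separable readers with known $g$, the minimax error at price at most $P$ is*
$$
\max\Bigl\{\Bigl(\frac pT\Bigr)^{1/2},\ \min\Bigl\{\Bigl(\frac pT\Bigr)^{1/3},\Bigl(\frac{p^2}{TP}\Bigr)^{1/4}\Bigr\}\Bigr\},
$$
*up to the factors hidden in $\lesssim$ and a factor $\binom kd\sqrt\Gamma$. The same holds for unknown $g$ when $P\le p^{2/5}T^{3/5}$.*

The case $P=0$ shows that Theorem 1 is optimal for balanced stores, up to these factors. The table restates the corollary for known $g$ and a target error $\varepsilon$.

| Length of the log | Least price | Rule that attains it |
|---|---|---|
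| $T\ll p/\varepsilon^2$ | error $\varepsilon$ is unattainable | none |
| $p/\varepsilon^2\ll T\ll p/\varepsilon^3$ | $p^2/(T\varepsilon^4)$ | tie gate |
| $T\gg p/\varepsilon^3$ | $0$ | unchanged top-$k$ |

The *total* number of lost answers thus falls as the log grows, and eventually reaches zero.

## 5 Values Without a Model

Without Assumption 3, there may be no function $v$ to estimate. One number per memory is still defined. Holding the reader fixed, let
$$
G_i=\frac{\partial}{\partial o_i}\,\mathbb E_q\,v_q(S^*(q)).
$$
Its sign says whether slightly raising the priority of memory $i$ would raise accuracy.

**Theorem 4 (Priority values).** *Let Assumptions 1 and 2 hold, and let $T\ge n$. The derivatives $G_i$ exist, and an estimator based on $T$ episodes of unchanged top-$k$ satisfies*
$$
\mathbb E\sum_{i=1}^n|\hat G_i-G_i|\lesssim(n/T)^{1/3}.
$$
*If $\max_if_i\le1/m$ with $2\le m\le T$, every estimator based on such a log has expected total error $\gtrsim(m/T)^{1/3}$ for some reader satisfying Assumption 2.*

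Here the reader may have interactions of every order, and all of them may depend on the query.

## 6 Conclusion

For smooth queries and readers, deterministic retrieval already contains nearly randomized comparisons, at the queries where two memories almost tie for the last place. When tied sets differ by a value function, these comparisons determine relative values, with a number of episodes nearly linear in the number of parameters. When the log is too short for this, the same queries are an optimal place to explore, under the conditions of Corollary 2.

## Appendix A. Related Work

**Memory valuation.** Behnam (2026) introduced the counts, the use of a resolution $d$ for retrieval logs, and the gate question. Behnam and Wang (2026) remove confounding by reserving context slots for random memories. Lyu et al. (2023) and Yang et al. (2026) value stored items by evaluating subsets of their choice. Tanaka et al. (2026) evaluate rankings from deterministic logs by using randomness in user clicks. Theorems 1 and 4 use one outcome per episode and no intervention.

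**Regression discontinuity.** Reading a cutoff as an experiment is due to Thistlethwaite and Campbell (1960), and $T^{-1/3}$ is the familiar rate at one cutoff under Lipschitz smoothness. Abdulkadiroğlu et al. (2022) treat the many cutoffs of school assignment.

The closest work is Narita and Yata (2021), who show that a deterministic algorithm identifies effects on its decision boundary. Their estimation theory is asymptotic, and concerns a binary recommendation with a twice differentiable boundary in fixed dimension. We add finite-sample rates for a whole value function whose dimension may be comparable to $T$, together with matching lower bounds. Our regression is a form of least squares on pairwise comparisons (Shah et al., 2016).

**Tie-breaker designs.** Randomizing near a cutoff is also classical. Owen and Varian (2020), Kluger and Owen (2021), Li and Owen (2022) and Morrison and Owen (2022) study its efficiency and cost for a binary treatment. Simchi-Levi and Wang (2023) trade regret against estimation in multi-armed bandits. Corollary 2 concerns many interacting values and all adaptive rules, and it locates the point at which the price vanishes.

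**Tools.** Gaussian smoothing of contexts replaces exploration in Kannan et al. (2018), where the model is unconfounded. Lemma 1 belongs to the study of Gaussian anti-concentration (Chernozhukov et al., 2015; Kozbur, 2021; Belloni et al., 2024). Gaps below the maximum are studied in arXiv:2612.44832, and we claim no novelty for the case $k=1$ of the lemma. Lemma 4 is the stability argument of Gonen and Shalev-Shwartz (2018). Formula (6) is a standard boundary derivative (see Lee et al., 2018). The lower bounds use Assouad's method.

## Appendix B. Proofs

Below, $C$ denotes an absolute constant. Let $Z$ be the largest value of $|\langle z,\cdot\rangle|$ over all embeddings and wall normals. There are at most $n^2$ such unit vectors, so $\Pr(Z>x)\le2n^2e^{-x^2/2}$. Hence, for every $N\ge n$,
$$
\mathbb EZ\le C\sqrt{\log n},\qquad \mathbb E\Bigl[(1+Z)^2\,\mathbf 1\{Z>10\sqrt{\log N}\}\Bigr]\le CN^{-10}. \tag{3}
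$$
Put $\Lambda=10\sqrt{\log(nT)}$.

### B.1 Ties are rare, and triple ties are rarer

**Lemma 1.** *Under Assumption 1(a) and (b), for $0<\eta\le1$,*
$$
\Pr(\gamma_2\le\eta)\le Ck^2\delta^{-2}\eta\sqrt{\log n},\qquad \Pr(\gamma_3\le\eta)\le Ck^4\delta^{-6}\eta^2\log(n/\eta).
$$

*Proof.* Condition on $a$ and put $\tau=3k\eta$. Let $\rho(q)$ be the Euclidean projection of $s(q)/\tau$ onto $\{\rho\in[0,1]^n:\sum_i\rho_i=k\}$. For some $s_0$, each weight $\rho_i$ equals $(s_i-s_0)/\tau$ clipped to $[0,1]$. Let $A=\{i:0<\rho_i<1\}$.

*Tied memories lie in $A$.* Suppose that the scores at ranks $k$ and $k+1$, and possibly at one adjacent rank, lie within $\eta$ of each other. Their weights then lie within $1/(3k)$ of each other. If one of these weights were $1$, the total weight would be at least $(k+1)(1-1/(3k))>k$. If one were $0$, all weights after rank $k+1$ would vanish, and the total would be at most $k-1+2/3$. So $\gamma_2\le\eta$ implies $|A|\ge2$, and $\gamma_3\le\eta$ implies $|A|\ge3$.

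*The Jacobian.* The map $F(q)=\sum_i\rho_i(q)x_i$ is Lipschitz, with $\|F\|\le k$ and $|\langle z,F\rangle|\le kZ$. The clipping pattern is locally constant almost everywhere. There the Jacobian of $F$ is
$$
H=\frac1\tau\sum_{i\in A}(x_i-\bar x_A)(x_i-\bar x_A)^\top\succeq0,
$$
where $\bar x_A$ is the mean of the embeddings in $A$. In particular $\operatorname{tr}H\le n/\tau$. Gaussian integration by parts, applied once and twice to a Lipschitz map (Bellec and Zhang, 2021), gives
$$
\mathbb E\operatorname{tr}H=\mathbb E\langle z,F\rangle,\qquad \mathbb E\bigl(\langle z,F\rangle-\operatorname{tr}H\bigr)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}(H^2).
$$

*Two memories.* If $|A|\ge2$, then
$$
\operatorname{tr}H=\frac1{\tau|A|}\sum_{\{i,j\}\subseteq A}\|x_i-x_j\|^2\ge\frac{\delta^2}{2\tau}.
$$
Since $\mathbb E\operatorname{tr}H\le k\,\mathbb EZ$, Markov's inequality gives the first bound.

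*Three memories.* Let $Q=(\operatorname{tr}H)^2-\operatorname{tr}(H^2)$. This is twice the sum of the pairwise products of the eigenvalues of $H$, so it is nonnegative and monotone in the semidefinite order. Expanding the second identity gives
$$
\mathbb EQ\le k^2+2k\,\mathbb E[Z\operatorname{tr}H]\le Ck^2\log(n/\eta).
$$
For the last step, split at $Z=10\sqrt{\log(n/\eta)}$ and use (3) with $\operatorname{tr}H\le n/\tau$.

Three embeddings form a triangle with sides at least $\delta$ and circumradius at most $1$, so its area is at least $\delta^3/4$. The two nonzero eigenvalues of the scatter matrix of its vertices have product $\frac43(\text{area})^2\ge\delta^6/12$. If $|A|\ge3$, then $\tau H$ dominates such a scatter matrix, and so $Q\ge\delta^6/(6\tau^2)$. Markov's inequality gives the second bound. ∎

For $\eta>1$ we use the trivial bound $1$ on both probabilities.

### B.2 Walls

Let $\omega$ be the measure on the union of the walls with density $\mu$ with respect to surface area. For a function $w$ on $k$-sets, put
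$$
W(w)=\sum_e\omega(e)\,|\nabla_ew|.
$$

**Lemma 2.** *Under Assumption 1, for $0<h\le1$:*

*(a) For a measurable subset $E$ of the walls, $\Pr(q\text{ is a near tie with foot in }E)\ge\int_E\ell\,d\omega$.*

*(b) The total mass of $\omega$ is $\lesssim1$. Moreover, $\omega\{\gamma_3\le1/T\}\lesssim1/T$ and $\int_{\gamma_3>1/T}\ell^{-1}\,d\omega\lesssim1/h$.*

*(c) For every $w$, $\ W(w)\ge\psi\min_c\mathbb E_q|w(S^*(q))-c|$.*

*Proof.* (a) Let $\phi_D$ be the standard Gaussian density. For a unit vector $\nu$ and $|u|\le1$,
$$
\mu(y+u\nu)+\mu(y-u\nu)=2e^{-u^2/2}\,\mathbb E_a\bigl[\phi_D(y-a)\cosh(u\langle y-a,\nu\rangle)\bigr]\ge\mu(y).
$$
Integrate over $0<u<\ell(y)$ and $y\in E$. No query is counted twice, because a near tie determines its wall and its foot.

(b) A near tie has $\gamma_2\le2h$. By (a) and Lemma 1, $\int(\ell/h)\,d\omega\lesssim1$. Letting $h\to0$ bounds the total mass.

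Next let $0<\eta\le2$ and $E_\eta=\{y:\eta/2<\gamma_3(y)\le\eta\}$. With bandwidth $1$, we have $\eta/4<\ell\le\eta/2$ on $E_\eta$, so a near tie with foot in $E_\eta$ has $\gamma_3\le2\eta$. By (a) and Lemma 1,
$$
\omega(E_\eta)\le\frac4\eta\Pr(\gamma_3\le2\eta)\le Ck^4\delta^{-6}\,\eta\log(4n/\eta).
$$
Summing over $\eta=2^{-j}/T$ with $j\ge0$ gives the second claim.

For the third claim, the points with $\ell=h$ contribute $\lesssim1/h$. The other points have $\ell=\gamma_3/2$ and $1/T<\gamma_3<2$. They are covered by $O(\log T)$ sets $E_\eta$, each of which contributes at most $4\omega(E_\eta)/\eta\lesssim1$.

(c) The closure of $\{q:w(S^*(q))>x\}$ is a finite union of polyhedra. No three embeddings are collinear, so triple ties have zero surface area. Up to a null set, the boundary of this union therefore consists of the walls across which $w$ passes the level $x$. Integrating Assumption 1(c) over $x$ gives
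$$
W(w)\ge\psi\int\min\{\Pr(w(S^*)>x),\Pr(w(S^*)\le x)\}\,dx.
$$
The integral is the mean absolute deviation of $w(S^*)$ from its median. ∎

Let $\mathcal N$ be the event that $q$ is a near tie. On $\mathcal N$, let $\alpha=\mathbb E[\operatorname{sign}u\mid a,y,|u|]$.

**Lemma 3 (Near ties are almost fair).** *Under Assumption 1, for $1/T\le h\le1$,*
$$
\Pr(\mathcal N)\lesssim h,\qquad \mathbb E[|\alpha|\mathbf 1_{\mathcal N}]\lesssim h^2,\qquad \mathbb E[\alpha^2\mathbf 1_{\mathcal N}]\lesssim h^3.
$$

*Proof.* The first bound follows from Lemma 1. The two mirror images are both near ties, and comparing their Gaussian densities gives $\alpha=-\tanh(|u|\langle y-a,\nu_e\rangle)$. Since $y-a=z-u\nu_e$, we have $|\alpha|\le h(Z+1)$. Split at $Z=\Lambda$ and use (3) with $N=nT$. ∎

### B.3 Least squares

**Lemma 4.** *Let $(X_t,Y_t)$ be i.i.d., where $X_t$ belongs to a fixed $p$-dimensional space of linear functionals. Suppose that $|Y_t|\le M$, and that $|X_tw|\le M$ on a compact convex set $\mathcal V$. Let $\mathcal R(w)=\mathbb E(Y_1-X_1w)^2$. A least-squares fit $\hat w\in\mathcal V$ to $T$ samples satisfies*
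$$
\mathbb E\,\mathcal R(\hat w)\le\min_{\mathcal V}\mathcal R+16M^2p/T.
$$

*Proof.* Take $T+1$ samples, with losses $F_t(w)=(Y_t-X_tw)^2$, and put $\|w\|_X^2=\sum_t(X_tw)^2$. Let $\bar w$ be the fit to all samples and $w_t$ the fit without sample $t$. The leverages $l_t$ satisfy $|X_tw|\le\sqrt{l_t}\,\|w\|_X$ and $\sum_tl_t\le p$. The optimality of $\bar w$, and then that of $w_t$, give
$$
\|w_t-\bar w\|_X^2\le\sum_s\bigl[F_s(w_t)-F_s(\bar w)\bigr]\le F_t(w_t)-F_t(\bar w)\le4M\sqrt{l_t}\,\|w_t-\bar w\|_X.
$$
Hence $F_t(w_t)\le F_t(\bar w)+16M^2l_t$. Sum over $t$ and take expectations. The claim follows because $\mathbb EF_t(w_t)=\mathbb E\mathcal R(\hat w)$ and $\mathbb E\sum_tF_t(\bar w)\le(T+1)\min_{\mathcal V}\mathcal R$. ∎

Apply Lemma 4 to (2), with $X_t=\nabla_{e_t}$ at near ties and $(X_t,Y_t)=(0,0)$ otherwise. Both sets at a wall are retrieved with positive probability, so the functionals $\nabla_e$ span at most $p$ dimensions. We may take $M=1+2L$, which also covers the subtraction of a known $g$.

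Let $\pi_e$ be the probability of a near tie at $e$, and let $\bar Y_e$ be the mean of $Y$ given that event. Define the bias $\beta$ by
$$
\beta^2=\sum_e\pi_e(\bar Y_e-\nabla_ev)^2.
$$
The risk $\mathcal R(w)$ equals a constant plus $\sum_e\pi_e(\bar Y_e-\nabla_ew)^2$. So Lemma 4 gives, for $\Delta=\hat v-v$,
$$
\mathbb E\sum_e\pi_e(\nabla_e\Delta)^2\lesssim\beta^2+p/T.
$$
Since $|\nabla_e\Delta|\le4$, the Cauchy–Schwarz inequality and Lemma 2(a) give
$$
W(\Delta)\le4\,\omega\{\gamma_3\le1/T\}+\Bigl(\int_{\gamma_3>1/T}\frac{d\omega}\ell\Bigr)^{1/2}\Bigl(\sum_e\pi_e(\nabla_e\Delta)^2\Bigr)^{1/2}.
$$
With Lemma 2(b) and (c), we conclude that, under top-$k$ and under the tie gate,
$$
\psi\,\mathbb E\operatorname{err}(\hat v)\le\mathbb E\,W(\Delta)\lesssim\sqrt{\frac p{Th}}+\frac\beta{\sqrt h}. \tag{4}
$$

### B.4 Upper bounds

*Proof of Theorem 1.* At a near tie, let $v_\pm=v_{y\pm|u|\nu_e}(S_e^\pm)$. Under top-$k$ we have $\sigma=\operatorname{sign}u$, so
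$$
\mathbb E[Y\mid a,y,|u|]=\frac{1+\alpha}2(2v_+-1)-\frac{1-\alpha}2(2v_--1)=v_+-v_-+\alpha(v_++v_--1).
$$
By Assumptions 2 and 3, this is within $2Lh+|\alpha|$ of $\nabla_ev$. Jensen's inequality and Lemma 3 give $\beta^2\lesssim h^3$. The right side of (4) is then $\lesssim\sqrt{p/(Th)}+h=2(p/T)^{1/3}$. ∎

*Proof of Corollary 1.* For $U\subseteq[n]$, let $N_U(S)=|S\cap U|$. Then $W(N_U)$ is the mass of the walls that exchange a member of $U$ with a non-member. Since $0\le N_U\le k$, Lemma 2(c) gives
$$
W(N_U)\ge\frac\psi k\operatorname{Var}N_U(S^*)\ge\frac{\psi\kappa}k\min\{f(U),k-f(U)\}.
$$
Take $U=\{i:\hat\varphi_i-\varphi_i>x\}$ and integrate over $x$. This yields
$$
W(\Delta)\ge\psi\kappa\min_c\sum_i\frac{f_i}k|\hat\varphi_i-\varphi_i-c|.
$$
The previous proof shows that $\mathbb E\,W(\Delta)\lesssim(n/T)^{1/3}$. ∎

*Proof of Theorem 2.* At a near tie, the gate loses $\frac12\operatorname{sign}(u)\,[v_q(S_e^+)-v_q(S_e^-)]$ in expectation. The bracket is within $2Lh$ of its value at $y$, which lies in $[-1,1]$. Given $(a,y,|u|)$, the expected loss is therefore at most $|\alpha|/2+Lh$. By Lemma 3, the price is $\lesssim Th^2$.

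For a separable reader, the fair coin gives
$$
\mathbb E[Y\mid a,q]=\nabla_ev+g(s_i(q))-g(s_j(q)).
$$
If $g$ is known, the subtraction makes $\beta=0$. Otherwise, note that $\langle x_i,\nu_e\rangle=-\langle x_j,\nu_e\rangle$, because the embeddings have equal norm. Reflection across the wall thus exchanges $s_i$ and $s_j$. The difference $g(s_i)-g(s_j)$ is then odd in $u$, and it is at most $2Lh$ in absolute value. Its mean given $(a,y,|u|)$ is at most $2Lh|\alpha|$ in absolute value, so $\beta^2\lesssim h^5$ by Lemma 3. In both cases (4) gives the claim. ∎

### B.5 Lower bound

*Proof of Theorem 3.* Let $K=\binom kd$.

*The relevance effect.* Let $M$ be a median of $s_{(k)}(q)$, and let $R=\psi^{-1}\log T$. The function $s_{(k)}$ is piecewise affine with gradient of norm one. By the coarea formula and Assumption 1(c), its density is at least $\psi$ times the smaller of its two tail probabilities. Hence
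$$
\Pr(|s_{(k)}-M|>R)\le e^{-\psi R}=1/T.
$$
Put $\lambda=1/(8k(R+1))$. Let $g(s)$ be $\lambda$ times the value of $s-M$ clipped to $[-R-1,R+1]$.

*The readers.* Let $0<\varepsilon\le\lambda h/(4K)$, to be fixed below. For signs $\xi=(\xi_B)_{|B|=d}$, define
$$
v^\xi(S)=\varepsilon\sum_{B\subseteq S,\,|B|=d}\xi_B,\qquad b^\xi(q)=\frac12-v^\xi(S^*(q))\min\Bigl\{1,\frac{\gamma_2(q)}h\Bigr\}.
$$
The set $S^*$ changes only where $\gamma_2=0$, and $\gamma_2$ is $2$-Lipschitz. So $b^\xi$ is Lipschitz with constant $2K\varepsilon/h\le\lambda/2$. The means (1) are therefore $1$-Lipschitz in $q$ and lie in $[1/4,3/4]$. Let the outcomes be Bernoulli with these means, and let sets of any other size have outcome $0$.

*Few episodes are informative.* Call an episode *close* if $\gamma_2\le h$ or $|s_{(k)}-M|>R$. Call it *costly* if it is not close and $S_t\ne S^*(q_t)$. Let $N_1$ and $N_2$ be the expected numbers of close and costly episodes. In every other episode $b^\xi$ cancels $v^\xi$, so the law of the outcome does not depend on $\xi$.

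By Lemma 1, $N_1\lesssim Th$. A costly episode of size $k$ replaces a memory of score at least $s_{(k)}$ by one of score at most $s_{(k)}-h$. It therefore loses at least $\lambda h-2K\varepsilon\ge\lambda h/2$. A costly episode of another size loses at least $1/4$. Since $g$ is nondecreasing, a close episode gains at most $2K\varepsilon\le\lambda h/2$. Thus
$$
P\ge\frac{\lambda h}2(N_2-N_1).
$$
If $h<1$, then $P\le Th^2$, and so $N_2\lesssim Th$. If $h=1$, then $N_1+N_2\le T=Th$. In both cases $N_1+N_2\le C_1Th$, where $1\le C_1\lesssim1$ does not depend on $\xi$ or $\varepsilon$. Now fix
$$
\varepsilon=\frac{\lambda}{20K\sqrt{C_1}}\sqrt{\frac m{Th}}.
$$
This choice is admissible because $h^3\ge m/T$.

*Single signs are hard to test.* Let $\mathbb P_\xi$ be the law of the log, and let $\xi^B$ be $\xi$ with the sign of $B$ reversed. The reversal changes the mean of an episode by at most $2\varepsilon$. It does so only if the episode is close or costly, $|S_t|=k$, and $B$ lies in $S_t$ or in $S^*(q_t)$. Each episode thus affects at most $2K$ sets $B$. For Bernoulli means in $[1/4,3/4]$, the Kullback–Leibler divergence is at most $16/3$ times the squared difference. The chain rule, which applies to adaptive rules, gives
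$$
\sum_B\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^B})\le43K\varepsilon^2C_1Th.
$$
Let $\mathrm{TV}_B$ be the total variation distance between these two laws, averaged over uniform $\xi$. The weights $\pi_B=\Pr(B\subseteq S^*)/K$ sum to one and are at most $1/(mK)$. By the inequalities of Pinsker and Jensen,
$$
\sum_B\pi_B\mathrm{TV}_B\le\Bigl(\frac{43\,\varepsilon^2C_1Th}{2m}\Bigr)^{1/2}\le\frac14. \tag{5}
$$

*The error.* Let $S$ and $S'$ be independent copies of $S^*(q)$, independent of the log. With $\Delta=\hat v-v^\xi$, the triangle inequality gives
$$
\operatorname{err}(\hat v)\ge\tfrac12\,\mathbb E_{S,S'}|\Delta(S)-\Delta(S')|.
$$
Let $B$ be a uniform $d$-subset of $S$. It has law $(\pi_B)$, and $\Pr(B\subseteq S')\le1/m\le1/2$.

If $B\not\subseteq S'$, reversing $\xi_B$ moves $v^\xi(S)-v^\xi(S')$ by $2\varepsilon$. By Le Cam's two-point bound, the mean of $|\Delta(S)-\Delta(S')|$ over $\xi$ and the log is then at least $\varepsilon(1-\mathrm{TV}_B)$. With (5), the mean of $\operatorname{err}(\hat v)$ is at least
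$$
\frac\varepsilon2\Bigl(1-\frac12-\frac14\Bigr)=\frac\varepsilon8.
$$
Some $\xi$ attains this bound. ∎

*Proof of Corollary 2.* The lower bound is Theorem 3 with $m=p/\Gamma$.

For the upper bound, let $C_2Th^2$ bound the price in Theorem 2, where $1\le C_2\lesssim1$. Put $h=\min\{1,(P/(C_2T))^{1/2}\}$. If $h\ge(p/T)^{1/3}$, use the tie gate with bandwidth $h$. Otherwise use top-$k$ and Theorem 1. The price is at most $P$, and the error is of the stated order.

If $g$ is unknown and $P\le p^{2/5}T^{3/5}$, then $h\le(p/T)^{1/5}$. The extra term $h^2$ is then at most $\sqrt{p/(Th)}$. ∎

### B.6 Priority values

*Proof of Theorem 4.* For $y\in e=(B,i,j)$, put $J(y)=v_y(S_e^+)-v_y(S_e^-)$. Let $\zeta_e=(\mathbf 1_i-\mathbf 1_j)/\|x_i-x_j\|$, where $\mathbf 1_i$ is a coordinate vector of $\mathbb R^n$. Then $\|\zeta_e\|_1\le2/\delta$.

*The derivative.* Consider the open polyhedron on which $B$ holds the best $k-1$ memories other than $i$, and $j$ comes next. Within it, raising $o_i$ by $\eta$ replaces $j$ by $i$ exactly where $0<s_j-s_i<\eta$. This is a slab of thickness $\eta/\|x_i-x_j\|$ along the hyperplane $s_i=s_j$. No facet of the polyhedron is parallel to that hyperplane, since no three embeddings are collinear. Divide by $\eta$, apply dominated convergence, and sum over $B$ and $j$. Lowering $o_i$ is symmetric, so
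$$
G=\sum_e\zeta_e\int_eJ\,d\omega. \tag{6}
$$

*The estimator.* Take $h=(n/T)^{1/3}/\Lambda$ and
$$
\hat G=\frac1T\sum_{t\ \text{near tie},\ \gamma_3(y_t)>1/T}\frac{Y_t\,\zeta_{e_t}}{2\ell(y_t)}.
$$
Given $a$, the density of $q$ at $y+u\nu_e$ is $\phi_1(x+u)$ times a probability density in $y$ on the hyperplane of $e$. Here $x=\langle y-a,\nu_e\rangle$ is constant on that hyperplane. Let $|u|\le h$. If $|x|\le\Lambda$, then $|\phi_1(x+u)-\phi_1(x)|\le C\Lambda h\,\phi_1(x)$. Otherwise both values are at most $(nT)^{-10}$. There are fewer than $n^2$ hyperplanes, so averaging over $a$ gives
$$
\sup_{|u|\le h}|\mu(y+u\nu_e)-\mu(y)|\le C\Lambda h\,\mu(y)+\mu_0(y),\qquad\int_{\text{walls}}\mu_0\le(nT)^{-8}. \tag{7}
$$

The mean of $\hat G$ is
$$
\sum_e\zeta_e\int_{e\cap\{\gamma_3>1/T\}}\frac1{2\ell(y)}\int_{-\ell(y)}^{\ell(y)}\operatorname{sign}(u)\bigl(2v_{y+u\nu_e}(S_e^{\operatorname{sign}u})-1\bigr)\,\mu(y+u\nu_e)\,du\,dy.
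$$
Replacing $y+u\nu_e$ by $y$ turns the inner average into $J(y)\mu(y)$. By Assumption 2, (6), (7) and Lemma 2(b),
$$
\|\mathbb E\hat G-G\|_1\lesssim h+1/T.
$$
By (7) and Lemma 2(b) again,
$$
\mathbb E\|\hat G-\mathbb E\hat G\|_2^2\lesssim\frac1T\int_{\gamma_3>1/T}\frac{\mu+\mu_0}{\ell}\lesssim\frac1{Th}.
$$
Hence $\mathbb E\|\hat G-G\|_1\lesssim h+\sqrt{n/(Th)}\lesssim(n/T)^{1/3}$.

*The lower bound.* Use the readers of Appendix B.5 with $d=1$ and $P=0$. On the wall $(B,i,j)$ they have $J=\varepsilon(\xi_i-\xi_j)$. The walls at which $i$ enters or leaves have total mass at least $\psi f_i$, by Lemma 2(c) and $f_i\le1/2$. Since $\|x_i-x_j\|\le2$, formula (6) shows that reversing $\xi_i$ moves $G_i$ by at least $\varepsilon\psi f_i$. Le Cam's bound and (5) give, on average over $\xi$,
$$
\mathbb E\|\hat G-G\|_1\ge\sum_i\frac{\varepsilon\psi f_i}2\bigl(1-\mathrm{TV}_{\{i\}}\bigr)\ge\frac38\,\varepsilon\psi k\gtrsim(m/T)^{1/3}.\qquad∎
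$$

## Appendix C. Limitations

**Model.** The assumptions have not been tested on real logs. Near-duplicate memories make $\delta$ small, and isolated topics make $\psi$ small. The hidden polynomial factors are large, and we have not optimized them.

**Estimation.** The error in Theorem 1 is averaged over retrievals, so it says little about a memory that is rarely retrieved. At $d\ge2$ the theorem concerns the values of retrieved sets. It does not recover the Shapley values that a fixed size leaves undetermined. Theorem 4 concerns small changes of priority and does not give the effect of deleting a memory.

**Retrieval.** The upper and lower bounds match only for balanced stores. For unknown $g$, the trade-off at prices above $p^{2/5}T^{3/5}$ remains open. The tie gate is optimal in the minimax sense, and it does not predict whether top-$k$ has found the evidence for a particular question.

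## References

- A. Abdulkadiroğlu, J. Angrist, Y. Narita and P. Pathak. Breaking ties: regression discontinuity design meets market design. *Econometrica*, 2022.
- A. Behnam. Top-$k$ retrieval leaves memory value undetermined. arXiv:2611.03289, 2026.
- A. Behnam and B. Wang. Causal Memory Policy: making memory utility identifiable by intervening on retrieval. arXiv:2610.02070, 2026.
- P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.
- A. Belloni, E. Fang and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.
- V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.
- A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. *JMLR*, 2018.
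- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- D. Kluger and A. Owen. Kernel regression analysis of tie-breaker designs. arXiv:2101.09605, 2021.
- D. Kozbur. Dimension-free anticoncentration bounds for Gaussian order statistics. arXiv:2107.10766, 2021.
- W. Lee, H. Yu and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.
- H. Li and A. Owen. A general characterization of optimal tie-breaker designs. arXiv:2202.12511, 2022.
- X. Lyu et al. Improving retrieval-augmented large language models via data importance learning. arXiv:2307.03027, 2023.
- T. Morrison and A. Owen. Multivariate tie-breaker designs. arXiv:2202.10030, 2022.
- Y. Narita and K. Yata. Algorithm is experiment: machine learning, market design, and policy eligibility rules. arXiv:2104.12909, 2021.
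- *Near-optimal clusters in dependent Gaussian vectors.* arXiv:2612.44832.
- A. Owen and H. Varian. Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics*, 2020.
- N. Shah et al. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*, 2023.
- K. Tanaka et al. Off-policy evaluation for ranking policies under deterministic logging policies. arXiv:2603.21485, 2026.
- D. Thistlethwaite and D. Campbell. Regression-discontinuity analysis: an alternative to the ex post facto experiment. *Journal of Educational Psychology*, 1960.
- X. Yang, H.-W. Chen, M.-S. Chen and J. Pei. Local Shapley: model-induced locality and optimal reuse in data valuation. arXiv:2603.03672, 2026.
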